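\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\newcommand{\e}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fcal}{\mathcal{F}}

\title{\bf Sharp Learning Theory of the SVRG:\\ Matching Risk Bounds and High-Probability Analysis}
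\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Variance Reduced Gradient (SVRG) method is designed to work with a constant step size. Its generalization analysis for smooth convex losses, due to Lei, Wang and Yuan, reaches the rate $n^{-1/2}$ on $n$ noisy examples only with vanishing step sizes, and only in expectation. We determine the worst-case excess population risk of SVRG up to universal constants. For $\alpha$-smooth convex losses, a step size $\eta\le1/(4\alpha)$, and $T$ steps in $t$ equal epochs with $1\le\alpha\eta T\le n$, it is
\[
\frac{D^2}{\eta T}+\frac{\alpha^2\eta D^2}{t}+\frac{\eta T\sigma^2}{n},
\]
where $D$ bounds the initial distance to a population minimizer and $\sigma^2$ bounds the gradient variance there. With doubling epochs, a constant step size gives the optimal rate $\sigma D/\sqrt n+\alpha D^2/n$. We also answer the question of Lei, Wang and Yuan on high-probability guarantees. If the gradients at the minimizer are bounded, the same two-term rate holds with probability $1-\delta$, with factors $\sqrt{\log(1/\delta)}$ and $\log(n/\delta)$ and a Bernstein remainder. The bounds are dimension-free and need no Lipschitz condition, bounded domain or empirical minimizer. The upper bounds extend to SAGA.
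\end{abstract}

\section{Introduction}
Variance reduction (VR) methods such as SVRG \citep{jz} and SAGA \citep{saga} correct each stochastic gradient with gradients evaluated at earlier reference points. Thanks to this correction they can minimize a finite sum with a step size that does not depend on the target accuracy, which stochastic gradient descent (SGD) in general cannot do. In machine learning the finite sum is only a proxy for the population risk, and one would like to know whether the same step sizes also produce models that predict well.

Lei, Wang and Yuan \citep{lwy} recently analyzed SVRG and SAGA through algorithmic stability. For nonnegative, convex and smooth losses they proved an expected excess population risk (EPR) of order $\sqrt{L(\bw_1)/n}$, where $L(\bw_1)$ is the risk of the initial point, using a step size of order $1/\sqrt{nL(\bw_1)}$. Several questions remain. At a constant step size their bound is no better than $n^{-1/3}$ on noisy problems (Remark~\ref{rem:compare}). It involves the mean squared distance to an empirical minimizer, which need not exist. No lower bound shows which of its terms are caused by the algorithm and which by the analysis. Finally, they leave high-probability guarantees as an open problem.

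We address these questions for convex losses. Let $\alpha$ be the smoothness constant, $D$ the distance from $\bw_1$ to a population minimizer $\bw^*$, and $\sigma^2$ the variance of the gradient at $\bw^*$. Our contributions are the following.
\begin{itemize}
\item[1).] We prove a stability bound in which the gradients may be centered by any function of the example (Theorem~\ref{thm:stab}). Up to constants, the main stability theorem of \citep{lwy} is the case of no centering. Centering at $\bw^*$ gives the EPR $O(\sigma D/\sqrt n+\alpha D^2/n)$ with the constant step size $1/(6\alpha)$ and $O(n\log n)$ gradient evaluations (Corollary~\ref{cor:epr}).
\item[2).] We prove a matching lower bound. For $t$ epochs of length $m$, $T=mt$, $\eta\le1/(4\alpha)$ and $1\le\alpha\eta T\le n$, the worst-case expected EPR of SVRG is of exact order
\[
\frac{D^2}{\eta T}+\frac{\alpha^2\eta D^2}{t}+\frac{\eta T\sigma^2}{n}
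\]
(Theorem~\ref{thm:lower}). The middle term is the statistical cost of keeping one reference point for a whole epoch.
\item[3).] If $\|\nabla\ell(\bw^*;\bz)\|\le G$, we show that for every epoch length, suitably tuned SVRG has an EPR of order
\[
\sigma D\sqrt{\frac{\log(1/\delta)}{n}}+\frac{GD\log(1/\delta)+\alpha D^2\log(n/\delta)}{n}
\]
with probability $1-\delta$ over both the sample and the algorithm (Corollary~\ref{cor:hp}). The same bound holds for SAGA and for gradient descent (GD).
\end{itemize}

Two ideas drive the upper bounds. First, the VR estimator averages exactly any part of the component gradients that does not change over time. The gradients at $\bw^*$ therefore affect the trajectory only through their sample mean, which has size $\sigma/\sqrt n$. Second, we compare the algorithm with a run in which a random fraction $p$ of the examples is deleted and the others are reweighted. The squared distance between the outputs is of order $p$. We show that this property, used at all scales $p$, implies fast rates with high probability.

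Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:stab} treats stability, Section~\ref{sec:epr} the expected risk, and Section~\ref{sec:hp} the high-probability bound. Section~\ref{sec:saga} extends the upper bounds to SAGA, with proofs in Appendix~\ref{app:saga}, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:rw}
\noindent\textbf{Algorithmic stability.} Stability \citep{be} was applied to SGD in \citep{hrs}. On-average model stability \citep{ly} removed the Lipschitz assumption, and related bounds for GD appear in \citep{nhkk}. Lower bounds on the risk of GD and SGD for smooth convex losses are given in \citep{ztz}. The rate $\sigma D/\sqrt n+\alpha D^2/n$ itself is known: one-pass SGD attains it, and it cannot be improved in general \citep{sst,ws}. Our concern is whether, and with which parameters, VR methods attain it while reusing the data.

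\noindent\textbf{High-probability bounds.} Uniform stability yields exponential tail bounds \citep{fv,kz}, from which a factor $\log n$ was recently removed \citep{nn}. For convex Lipschitz losses, the uniform stability of GD and SGD is of order $\eta T/n$. This has to be balanced against an optimization error of order $1/(\eta T)$, so a direct application gives rates no faster than $n^{-1/2}$. Fast high-probability rates for SGD under interpolation are obtained in \citep{gpp}, and high-probability bounds on the \emph{optimization} error of SAGA in \citep{zhm}. The idea of validating a model on deleted examples that did not influence it comes from stable sample compression \citep{bhmz,hk}. Our Lemma~\ref{lem:sub} is an approximate, multiscale version of that argument.

\noindent\textbf{Variance reduction methods.} The closest work is \citep{lwy}. From it we take the idea of absorbing gradient differences at the reference points by coercivity, in both the stability and the convergence analysis. Doubling epochs are due to \citep{ay}, and a common description of SVRG and SAGA by their memory appears in \citep{hllm}. A streaming variant of SVRG that draws fresh examples is analyzed under strong convexity in \citep{fgks}. For linear inverse problems, early-stopped SVRG with a constant step size is known to be a regularization method \citep{jzz,jc}.

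\section{Problem Setup}\label{sec:setup}
The sample $S=(\bz_1,\ldots,\bz_n)$ consists of independent draws from a distribution $\pbb$. For a loss $\ell$ and $\bw\in\rbb^d$, the population and empirical risks are $L(\bw)=\e_\bz[\ell(\bw;\bz)]$ and $L_S(\bw)=\frac1n\sum_j\ell(\bw;\bz_j)$. We write $[n]=\{1,\ldots,n\}$, and $\lesssim,\gtrsim,\asymp$ hide only universal constants. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Each $\ell(\cdot;\bz)$ is convex and $\alpha$-smooth, that is, its gradient is $\alpha$-Lipschitz. The risk $L$ is finite and has a minimizer $\bw^*$, and $\sigma^2:=\e\|\nabla\ell(\bw^*;\bz)\|^2<\infty$.
\end{assumption}

For the deterministic initial point $\bw_1$ we put $D=\|\bw_1-\bw^*\|$ and $\Delta=L(\bw_1)-L(\bw^*)$. We do not assume $\ell\ge0$. When this holds, $\sigma^2\le2\alpha L(\bw^*)$ by the self-bounding inequality $\|\nabla\ell\|^2\le2\alpha\ell$ \citep{sst}.

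\subsection{Stability and Generalization}
\begin{definition}[On-average model stability \citep{ly}]
Let $S^{(i)}$ be $S$ with $\bz_i$ replaced by an independent copy $\bz_i'$. An algorithm $A$ is on-average model $\epsilon$-stable if $\frac1n\sum_i\e\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$, where the two runs share their internal randomness.
\end{definition}

Every convex $\alpha$-smooth function $g$ satisfies \citep[Theorem 2.1.5]{nesterov}
\begin{gather}
\frac1{2\alpha}\|\nabla g(\bw')-\nabla g(\bw)\|^2\le g(\bw')-g(\bw)-\langle\nabla g(\bw),\bw'-\bw\rangle\le\frac\alpha2\|\bw'-\bw\|^2,\label{eq:smooth}\\
\|\nabla g(\bw')-\nabla g(\bw)\|^2\le\alpha\langle\bw'-\bw,\nabla g(\bw')-\nabla g(\bw)\rangle.\label{eq:coer}
\end{gather}
We measure both training and test performance by the \emph{centered loss}
\[
b(\bw;\bz):=\ell(\bw;\bz)-\ell(\bw^*;\bz)-\langle\nabla\ell(\bw^*;\bz),\bw-\bw^*\rangle.
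\]
Its population and empirical means are denoted by $B$ and $B_S$, and we set $\xi_S:=\nabla L_S(\bw^*)$.

\begin{lemma}[Centered loss]\label{lem:b}
We have $B(\bw)=L(\bw)-L(\bw^*)$ and $\e\|\xi_S\|^2=\sigma^2/n$. For all $\bw,\bw',\bz$,
\begin{gather}
\frac1{2\alpha}\|\nabla b(\bw;\bz)\|^2\le b(\bw;\bz)\le\frac\alpha2\|\bw-\bw^*\|^2,\label{eq:b1}\\
\langle\bw-\bw^*,\nabla b(\bw;\bz)\rangle\ge b(\bw;\bz)+\frac1{2\alpha}\|\nabla b(\bw;\bz)\|^2,\label{eq:b2}\\
b(\bw';\bz)\le2b(\bw;\bz)+\alpha\|\bw'-\bw\|^2.\label{eq:b3}
\end{gather}
\end{lemma}
\begin{proof}
The function $b(\cdot;\bz)$ is convex and $\alpha$-smooth, and it vanishes at $\bw^*$ together with its gradient. So Eq.~\eqref{eq:smooth}, applied to the pair $\bw,\bw^*$ in both orders, gives Eqs.~\eqref{eq:b1} and \eqref{eq:b2}. By Eq.~\eqref{eq:smooth} and Young's inequality, $b(\bw';\bz)\le b(\bw;\bz)+\frac1{2\alpha}\|\nabla b(\bw;\bz)\|^2+\alpha\|\bw'-\bw\|^2$, which gives Eq.~\eqref{eq:b3}. By Eq.~\eqref{eq:b1}, $L$ is differentiable at $\bw^*$ with gradient $\e\nabla\ell(\bw^*;\bz)$. This vector is therefore zero, and the two identities follow.
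\end{proof}

\begin{lemma}\label{lem:gen}
If $A$ is on-average model $\epsilon$-stable, then $\e[B(A(S))]\le2\e[B_S(A(S))]+\alpha\epsilon^2$.
\end{lemma}
\begin{proof}
Since $\bz_i$ is independent of $A(S^{(i)})$, we have $\e[B(A(S))]=\e[b(A(S^{(i)});\bz_i)]$. Apply Eq.~\eqref{eq:b3} and average over $i$.
\end{proof}

\subsection{The SVRG Method}
We number all inner steps with one counter. Given epoch lengths $m_1,\ldots,m_t$ with sum $T$, split $\{0,\ldots,T-1\}$ into consecutive blocks $I_1,\ldots,I_t$ of these lengths. We write $m:=m_1$ and fix $\rho\ge1$ with $m_{l+1}\le\rho m_l$ for all $l$. \emph{Equal epochs} ($\rho=1$, $T=mt$) give exactly the algorithm and output that \citep{lwy} study for convex losses. \emph{Doubling epochs} are $m_l=2^{l-1}$, with $m=1$ and $\rho=2$.

\begin{algorithm}[h]
\caption{SVRG}\label{alg}
\begin{algorithmic}
\REQUIRE $\bx_0=\bw_1$; step size $\eta>0$; blocks $I_1,\ldots,I_t$.
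\FOR{$l=1,\ldots,t$}
\FOR{$k\in I_l$}
\STATE Draw $i_k$ uniformly from $[n]$.
\STATE $\bx_{k+1}=\bx_k-\eta\big(\nabla\ell(\bx_k;\bz_{i_k})-\nabla\ell(\bw_l;\bz_{i_k})+\nabla L_S(\bw_l)\big)$.
\ENDFOR
\STATE Draw $k_l$ uniformly from $I_l$ and put $\bw_{l+1}=\bx_{k_l}$.
\ENDFOR
\RETURN $\bar\bx=\frac1T\sum_{k<T}\bx_k$.
\end{algorithmic}
\end{algorithm}

Let $\tau(k,j)\le k$ be the time of the reference point used for example $j$ at step $k$. For SVRG, $\tau(k,j)=k_{l-1}$ when $k\in I_l$, with $k_0=0$. The $\sigma$-field $\fcal_0$ contains the data and is independent of the random draws $\omega$ of the algorithm. The $\sigma$-field $\fcal_k$ adds all draws made before $i_k$, and $\e_k=\e[\,\cdot\mid\fcal_k]$.

An array of vectors $a=(a_{k,j})_{k<T,\,j\in[n]}$ is \emph{adapted} if each $a_{k,j}$ is $\fcal_k$-measurable. For such an array we put $\check a_{k,j}=a_{\tau(k,j),j}$ and
\[
\bar a_k=\frac1n\sum_ja_{k,j},\quad q_k=\frac1n\sum_j\|a_{k,j}\|^2,\quad\check q_k=\frac1n\sum_j\|\check a_{k,j}\|^2,\quad V_k[a]=a_{k,i_k}-\check a_{k,i_k}+\frac1n\sum_j\check a_{k,j}.
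\]
The map $V_k$ is linear and $\e_kV_k[a]=\bar a_k$. The SVRG direction is $V_k[a]$ for $a_{k,j}=\nabla\ell(\bx_k;\bz_j)$.

\section{Stability Analysis of SVRG}\label{sec:stab}
\paragraph{Technical Strategies.} The analysis in \citep{lwy} bounds the SGD step and the correction term separately, which loses the cancellation between them. We keep it through the identity
\begin{equation}\label{eq:center}
V_k[a]=V_k\big[(a_{k,j}-h_j)_{k,j}\big]+\frac1n\sum_jh_j,
\end{equation}
valid for any vectors $h_j$ that do not depend on $k$. Both the stability and the convergence analysis then reduce to the following lemma.

\begin{lemma}\label{lem:energy}
Let $\by_{k+1}=\by_k-\eta(V_k[a]+c)$, where $a$ is adapted, $\by_0$ and $c$ are $\fcal_0$-measurable, and all are square integrable. Then for every $K\le T$,
\[
\e\|\by_K\|^2\le\e\|\by_0\|^2-2\eta\sum_{k<K}\e\langle\by_k,\bar a_k+c\rangle+2\eta^2\Big(T\e\|c\|^2+m\e q_0+(1+\rho)\sum_{k<K}\e q_k\Big).
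\]
\end{lemma}
\begin{proof}
The conditional variance of $V_k[a]$ is that of $a_{k,i_k}-\check a_{k,i_k}$, so it is at most $2(q_k-\|\bar a_k\|^2)+2\check q_k$. Adding $\|\bar a_k+c\|^2\le2\|\bar a_k\|^2+2\|c\|^2$ gives
\[
\e_k\|\by_{k+1}\|^2\le\|\by_k\|^2-2\eta\langle\by_k,\bar a_k+c\rangle+2\eta^2(\|c\|^2+q_k+\check q_k).
\]
After summing over $k<K$, it remains to show that
\begin{equation}\label{eq:memory}
\sum_{k<K}\e\check q_k\le m\e q_0+\rho\sum_{k<K}\e q_k.
\end{equation}
The first epoch contributes at most $m\e q_0$ to the left side. If $I_{l+1}$ meets $[0,K)$, then $I_l\subset[0,K)$, and epoch $l+1$ contributes at most $m_{l+1}\e q_{k_l}=\frac{m_{l+1}}{m_l}\sum_{k\in I_l}\e q_k$. This proves Eq.~\eqref{eq:memory}.
\end{proof}

\begin{theorem}[Stability bounds]\label{thm:stab}
Let $h$ be any measurable map from examples to $\rbb^d$ with $\sigma_h^2:=\e\|h(\bz)\|^2<\infty$, and put $H_k=\frac1n\sum_j\e\|\nabla\ell(\bx_k;\bz_j)-h(\bz_j)\|^2$. Let $\bx_k$ and $\widetilde\bx_k$ be the iterates of Algorithm~\ref{alg} on $S$ and $S^{(i)}$. If $\eta\le\frac1{(1+\rho)\alpha}$, then
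\begin{equation}\label{eq:stab}
\max_{K\le T}\e\|\widetilde\bx_K-\bx_K\|^2\le\frac{24\eta^2T^2\sigma_h^2}{n^2}+\frac{16m\eta^2}{n}H_0+\frac{16\eta^2}{n}\Big(1+\rho+\frac{2T}n\Big)\sum_{k<T}H_k.
\end{equation}
\end{theorem}
\begin{proof}
Write $S^{(i)}=(\widetilde\bz_j)_j$ and set
\[
\by_k=\widetilde\bx_k-\bx_k,\qquad a_{k,j}=\big(\nabla\ell(\widetilde\bx_k;\widetilde\bz_j)-h(\widetilde\bz_j)\big)-\big(\nabla\ell(\bx_k;\bz_j)-h(\bz_j)\big),\qquad c=\frac{h(\bz_i')-h(\bz_i)}n.
\]
These are square integrable by induction, since $\|\nabla\ell(\bw;\bz)\|\le\|\nabla\ell(\bw^*;\bz)\|+\alpha\|\bw-\bw^*\|$. By Eq.~\eqref{eq:center}, Lemma~\ref{lem:energy} applies, with $\by_0=0$ and $\e\|c\|^2\le2\sigma_h^2/n^2$.

For $j\ne i$ we have $a_{0,j}=0$, and Eq.~\eqref{eq:coer} gives $-2\eta\langle\by_k,a_{k,j}\rangle+2(1+\rho)\eta^2\|a_{k,j}\|^2\le0$. These indices can therefore be dropped from the bound of Lemma~\ref{lem:energy}. For $j=i$, each of the two brackets in $a_{k,i}$ has second moment $H_k$, because the examples are identically distributed and the algorithm treats the indices symmetrically. Hence $\e\|a_{k,i}\|^2\le4H_k$.

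Let $Y^2$ be the left side of Eq.~\eqref{eq:stab} and $H=\sum_{k<T}H_k$. The Cauchy--Schwarz inequality now gives $Y^2\le2uY+v$, where
\[
u=\frac\eta n\big(2\sqrt{TH}+\sqrt2\,T\sigma_h\big),\qquad v=\frac{4\eta^2T\sigma_h^2}{n^2}+\frac{8\eta^2}n\big(mH_0+(1+\rho)H\big).
\]
Since $2uY\le2u^2+Y^2/2$, we get $Y^2\le4u^2+2v$. Finally $4u^2\le\eta^2(32TH+16T^2\sigma_h^2)/n^2$ and $T\le T^2$, which yields Eq.~\eqref{eq:stab}.
\end{proof}

\subsection{Discussion with Existing Work}
For nonnegative losses and equal epochs, the choice $h=0$ bounds Eq.~\eqref{eq:stab} by
\[
\frac{32\alpha m\eta^2}nL(\bw_1)+\frac{64\alpha\eta^2(1+T/n)}n\sum_{k<T}\e[L_S(\bx_k)].
\]
This is \citep[Theorem 4.1]{lwy} up to numerical constants. When the training errors stay of order one, it contains the term $\eta^2T/n$, just as the bound for SGD does \citep{ly}. The choice $h=\nabla\ell(\bw^*;\cdot)$ removes this term, as Eq.~\eqref{eq:stab2} below shows. For instance, if $\alpha,D,\sigma,m,\eta$ are of order one and $T\asymp\sqrt n$, the bound on the squared distance improves from $n^{-1/2}$ to $n^{-1}$.

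\section{Excess Population Risk Analysis of SVRG}\label{sec:epr}
In this section $\eta<\frac1{(1+\rho)\alpha}$, which for equal epochs is the range of \citep{lwy}. We use the notation
\[
M=\min\{1,\,2-2(1+\rho)\alpha\eta\},\qquad\kappa=\frac{\alpha\eta T}n,\qquad R^2=D^2+4\alpha m\eta^2\Delta+\frac{4\eta^2T^2\sigma^2}n.
\]

\subsection{Convergence Rates}
Lemma~\ref{lem:gen} asks only for a bound on $B_S$. We can therefore compare the iterates directly with $\bw^*$, without reference to an empirical minimizer.

\begin{theorem}[Centered training error]\label{thm:opt}
Algorithm~\ref{alg} satisfies $\sum_{k<T}\e[B_S(\bx_k)]\le R^2/(M\eta)$.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:center}, Lemma~\ref{lem:energy} applies to $\by_k=\bx_k-\bw^*$, $a_{k,j}=\nabla b(\bx_k;\bz_j)$ and $c=\xi_S$. Eq.~\eqref{eq:b1} gives $0\le q_k\le2\alpha B_S(\bx_k)$, and in particular $\e q_0\le2\alpha\Delta$. Together with Eq.~\eqref{eq:b2} this yields
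\[
\langle\by_k,\bar a_k\rangle-(1+\rho)\eta q_k\ge B_S(\bx_k)+\big(1-2(1+\rho)\alpha\eta\big)\frac{q_k}{2\alpha}\ge MB_S(\bx_k).
\]
Put $Y^2=\max_{K\le T}\e\|\by_K\|^2$, $u=\eta T\sigma/\sqrt n$ and $v=D^2+4\alpha m\eta^2\Delta+2\eta^2T\sigma^2/n$. Then for all $K\le T$,
\[
\e\|\by_K\|^2+2M\eta\sum_{k<K}\e[B_S(\bx_k)]\le v+2uY\le v+2u^2+Y^2/2.
\]
Maximizing over $K$ shows $Y^2\le2v+4u^2$. The right side is thus at most $2v+4u^2\le2R^2$, and taking $K=T$ finishes the proof.
\end{proof}

\subsection{Excess Population Risk Bounds}
\begin{theorem}[Excess population risk]\label{thm:epr}
The output of Algorithm~\ref{alg} satisfies
\[
\e[L(\bar\bx)]-L(\bw^*)\le\frac{2+40\kappa+64\kappa^2}M\Big(\frac{D^2}{\eta T}+\frac{4\alpha\eta m\Delta}T+\frac{4\eta T\sigma^2}n\Big).
\]
\end{theorem}
\begin{proof}
Take $h=\nabla\ell(\bw^*;\cdot)$ in Theorem~\ref{thm:stab}. By Eq.~\eqref{eq:b1} and Theorem~\ref{thm:opt}, $H_0\le2\alpha\Delta$ and $\sum_{k<T}H_k\le2\alpha R^2/(M\eta)$. The first two terms of Eq.~\eqref{eq:stab} sum to at most $8R^2/n$, and the third is at most $32(1+2\kappa)R^2/(Mn)$. By convexity of $\|\cdot\|^2$, the output is on-average model $\epsilon$-stable with
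\begin{equation}\label{eq:stab2}
\epsilon^2=\frac{(40+64\kappa)R^2}{Mn}.
\end{equation}
By convexity of $B_S$, we also have $\e[B_S(\bar\bx)]\le R^2/(M\eta T)$. Now apply Lemma~\ref{lem:gen} and use $\alpha/n=\kappa/(\eta T)$.
\end{proof}

\begin{corollary}\label{cor:epr}
Let $\Gamma=\min\{n/\alpha,\,D\sqrt n/\sigma\}$, with $\Gamma=n/\alpha$ if $\sigma=0$. If $\eta\le\frac1{2(1+\rho)\alpha}$, $m\alpha^2\eta^2\le1$ and $\Gamma/3\le\eta T\le\Gamma$, then
\begin{equation}\label{eq:rate}
\e[L(\bar\bx)]-L(\bw^*)\lesssim\frac{\sigma D}{\sqrt n}+\frac{\alpha D^2}n.
\end{equation}
If $\alpha\Gamma\ge1$, doubling epochs with $\eta=1/(6\alpha)$ achieve this with $O(n\log(2n))$ gradient evaluations. If $\alpha\Gamma<1$, the initial point already satisfies Eq.~\eqref{eq:rate}.
\end{corollary}
\begin{proof}
Here $M=1$, $\kappa\le1$ and $\Delta\le\alpha D^2/2$. So Theorem~\ref{thm:epr} gives a bound of order $D^2/\Gamma+\Gamma\sigma^2/n$, which is Eq.~\eqref{eq:rate}. For doubling epochs, take the largest $t$ with $T=2^t-1\le6\alpha\Gamma$. Then $3T\ge2T+1>6\alpha\Gamma$ and $T\le6n$, and the cost is $tn+2T$. If $\alpha\Gamma<1$, then $\Delta\le D^2/\Gamma$.
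\end{proof}

\begin{remark}\label{rem:compare}
Let $\bw_S$ be an empirical minimizer. The bound of \citep[Theorem 5.3]{lwy} has a free parameter $\gamma$ and contains the terms
\[
\frac{L(\bw^*)}\gamma+\frac{\gamma\eta^2TL(\bw^*)}n+\frac{\e\|\bw_1-\bw_S\|^2}{\eta T}.
\]
If $L(\bw^*)$ and $\e\|\bw_1-\bw_S\|^2$ are of order one, the product of the three terms is of order $\eta/n$. Their sum is then $\gtrsim(\eta/n)^{1/3}$ for every $\gamma$ and $T$, so the rate $n^{-1/2}$ requires $\eta\lesssim n^{-1/2}$. Corollary~\ref{cor:epr} reaches it with $\eta\asymp1/\alpha$ whenever the first epoch has bounded length.

Replacing $\bw_S$ by $\bw^*$ also widens the scope. For the logistic loss, $\bw_S$ does not exist when the sample is linearly separable. Conversely, if $\bw_S$ always exists and $\bw^*$ is the minimizer nearest to $\bw_1$, then $D^2\le\liminf_n\e\|\bw_1-\bw_S\|^2$. Indeed, the convex functions $L_S$ converge almost surely to $L$, uniformly on bounded sets. So all limit points of $\bw_S$ minimize $L$, and Fatou's lemma applies.
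\end{remark}

\subsection{Lower Bounds}
Fix $n,m,t,\eta,\alpha,D,\sigma$ and use equal epochs. Let $\mathfrak R$ be the supremum of $\e[L(\bar\bx)]-L(\bw^*)$ over all problems, in any dimension, that satisfy Assumption~\ref{ass} with $\|\bw_1-\bw^*\|\le D$ and $\e\|\nabla\ell(\bw^*;\bz)\|^2\le\sigma^2$.

\begin{theorem}[Worst-case risk]\label{thm:lower}
If $\eta\le\frac1{4\alpha}$ and $1\le\alpha\eta T\le n$, then
\[
\mathfrak R\asymp\frac{D^2}{\eta T}+\frac{\alpha^2\eta D^2}t+\frac{\eta T\sigma^2}n.
\]
The lower bound already holds for least-squares losses.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:epr} and $\Delta\le\alpha D^2/2$. The lower bound uses two problems.

\emph{The first and third terms.} Let $\mu=1/(2\eta T)\le\alpha$ and $\ell(w;z)=\frac\mu2(w-z)^2$ on $\rbb$, with $z$ uniform on $\{\pm\sigma/\mu\}$ and $w_1=D$. Then $w^*=0$, the gradient variance is $\sigma^2$, and SVRG coincides with GD. With $\bar z$ the sample mean, the output is $\gamma D+(1-\gamma)\bar z$, where $\gamma=\frac1T\sum_{k<T}(1-\frac1{2T})^k$. For $k<T$ we have $\frac12\le(1-\frac1{2T})^k\le1-\frac k{4T}$. As $T\ge4$, this gives $\frac12\le\gamma\le\frac{15}{16}$, and the expected EPR is
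\[
\frac\mu2\Big(\gamma^2D^2+\frac{(1-\gamma)^2\sigma^2}{\mu^2n}\Big)\gtrsim\frac{D^2}{\eta T}+\frac{\eta T\sigma^2}n.
\]

\emph{The second term.} It equals $m\alpha^2\eta^2$ times the first, so we may assume $\alpha\eta m\ge4096$. Put $\beta=\alpha/256$ and $d=\lceil\alpha\eta T\rceil$, so that $4096\le d\le\min\{n,2\alpha\eta T\}$. In $\rbb^{d+1}$ with orthonormal basis $\be_0,\ldots,\be_d$, take
\[
\ell(\bw;\bz)=\frac\beta2\langle\bw,\bz\rangle^2,\qquad\bz=\be_0+\psi,\quad\psi\text{ uniform on }\{\pm\be_1,\ldots,\pm\be_d\},\qquad\bw_1=D\be_0.
\]
The loss is $2\beta$-smooth, all gradients vanish at $\bw^*=0$, and $L(\bw)\ge\frac\beta{2d}\|\bw\|^2$.

Write $\bz_j=\be_0+\psi_j$, $\Sigma_j=\beta\bz_j\bz_j^\top$, $\Sigma=\frac1n\sum_j\Sigma_j$ and $P=I-\eta\Sigma$. Then $0\preceq P\preceq I$ and $\|\Sigma_j-\Sigma\|\le2\beta$. In epoch $l$ the update is $\bx_{k+1}=P\bx_k-\eta\varepsilon_k$ with $\varepsilon_k=(\Sigma_{i_k}-\Sigma)(\bx_k-\bw_l)$. Hence
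\[
\bar\bx=\frac1T\sum_{r<T}P^r\bw_1-\eta\sum_{k\le T-2}W_k\varepsilon_k,\qquad W_k=\frac1T\sum_{r=0}^{T-2-k}P^r.
\]
Given $S$, the $\varepsilon_k$ are martingale differences. It follows that $\e[\bx_k\mid S]=P^k\bw_1$ and
\begin{equation}\label{eq:orth}
\e\|\bar\bx\|^2\ge\eta^2\sum_{k\le T-2}\e\|W_k\varepsilon_k\|^2.
\end{equation}

Fix $k\in[m/4,m/2]$ and $r<T$. Put $i=i_k$ and $v=(I-P^k)\bw_1$, so $\|v\|\le D$. Step $k$ lies in the first epoch, and thus $\e[\varepsilon_k\mid S,i]=-(\Sigma_i-\Sigma)v$. Therefore
\begin{equation}\label{eq:test}
-\e\langle\psi_i,P^r\varepsilon_k\rangle\ge\e\langle\psi_i,\Sigma_iv\rangle-\e|\langle\psi_i,\Sigma v\rangle|-2\beta D\,\e\|(I-P^r)\psi_i\|.
\end{equation}
For the first term, $\langle\psi_i,\Sigma_iv\rangle=\beta(D-\langle\bz_i,P^k\bw_1\rangle)$. Since $x(1-x)^{2k}\le1/(4k)$ on $[0,1]$ and $\beta\eta k\ge4$,
\[
\e\langle\bz_i,P^k\bw_1\rangle^2=\frac1\beta\e\langle\bw_1,\Sigma P^{2k}\bw_1\rangle\le\frac{D^2}{4\beta\eta k}\le\frac{D^2}{16}.
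\]
So the first term is at least $3\beta D/4$. For the other two, note that $\e\langle\psi_i,\Sigma\psi_i\rangle=\frac\beta n(1+\frac{n-1}d)\le\frac{2\beta}d$. By the Cauchy--Schwarz inequality and the bound $(1-(1-x)^r)^2\le rx$ on $[0,1]$,
\[
\e|\langle\psi_i,\Sigma v\rangle|\le\frac{2\beta D}{\sqrt d}\le\frac{\beta D}{32},\qquad\e\|(I-P^r)\psi_i\|^2\le\frac{2\beta\eta T}d\le\frac1{128}.
\]
The right side of Eq.~\eqref{eq:test} is thus at least $(\frac34-\frac1{32}-\frac3{16})\beta D\ge\beta D/2$.

The sum defining $W_k$ has at least $T/4$ terms, and $\|\psi_i\|=1$. Hence $\e\|W_k\varepsilon_k\|\ge\beta D/8$. At least $m/8$ integers $k$ lie in $[m/4,m/2]$, so Eq.~\eqref{eq:orth} gives
\[
\e[L(\bar\bx)]-L(\bw^*)\ge\frac\beta{2d}\cdot\frac{m\eta^2\beta^2D^2}{512}\gtrsim\frac{\alpha^2\eta D^2}t.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:necessary}
Two consequences hold in the range of Theorem~\ref{thm:lower}. First, $\mathfrak R\gtrsim\sqrt{1+m\alpha^2\eta^2}\,(\sigma D/\sqrt n+\alpha D^2/n)$, so the condition $m\alpha^2\eta^2\lesssim1$ in Corollary~\ref{cor:epr} is necessary. Second, $\mathfrak R\gtrsim\alpha D^2/(t\sqrt m)$, while the cost is $t(n+2m)\ge t\sqrt{mn}$. With equal epochs, the noiseless rate $\alpha D^2/n$ therefore takes $\Omega(n^{3/2})$ gradient evaluations, against $O(n\log n)$ with doubling epochs.
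\end{remark}

\section{High-Probability Analysis of SVRG}\label{sec:hp}
In this section the epochs are equal, and $\|\nabla\ell(\bw^*;\bz)\|\le G$ almost surely for some $G>0$. This restricts the gradients at the single point $\bw^*$. For $\delta\in(0,1)$ put
\[
\Lambda=\log\frac4\delta,\qquad\lambda=\log\frac{4n}\delta,\qquad\zeta=2\sigma\sqrt{\frac\Lambda n}+\frac{2G\Lambda}n.
\]
We have not optimized the numerical constants.

\begin{theorem}[High-probability excess population risk]\label{thm:hp}
Suppose that
\begin{equation}\label{eq:hpcond}
\alpha\eta\sqrt m\,\lambda^2\le\frac1{3000}\qquad\text{and}\qquad1\le\alpha\eta T\le\frac n\lambda.
\end{equation}
Then, with probability at least $1-3\delta$ over $S$ and the draws of Algorithm~\ref{alg},
\[
L(\bar\bx)-L(\bw^*)\lesssim\frac{D^2}{\eta T}+\eta T\zeta^2.
\]
\end{theorem}

\begin{corollary}\label{cor:hp}
Let $\Gamma_\delta=\min\{n/(\alpha\lambda),\,D/\zeta\}$ and suppose $\alpha\Gamma_\delta\ge1$. For any $m$, take $\eta=\Gamma_\delta/(mt)$ with $t$ large enough for Eq.~\eqref{eq:hpcond}. Then, with probability at least $1-3\delta$,
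\[
L(\bar\bx)-L(\bw^*)\lesssim\sigma D\sqrt{\frac{\log(4/\delta)}n}+\frac{GD\log(4/\delta)+\alpha D^2\log(4n/\delta)}n.
\]
If $\alpha\Gamma_\delta<1$, the initial point already satisfies this bound.
\end{corollary}
\begin{proof}
We have $D^2/\Gamma_\delta+\Gamma_\delta\zeta^2\le2D\zeta+\alpha D^2\lambda/n$. If $\alpha\Gamma_\delta<1$, then $\Delta\le D^2/\Gamma_\delta$.
\end{proof}

The term of order $n^{-1/2}$ has no factor $\log n$, and under interpolation the bound becomes $\alpha D^2\log(4n/\delta)/n$. Up to the factor $\lambda^2$ and a constant, the step size condition is the one that Remark~\ref{rem:necessary} shows to be necessary in expectation. We prove Theorem~\ref{thm:hp} in the next three subsections.

\subsection{Generalization from Random Deletion}
Let $\mathcal P=\{2^{-l}:l\ge1,\ 2^{-l}\ge16/n\}$, and note that $|\mathcal P|\le n/32$. For $p\in\mathcal P$, let $\theta=(\theta_j)_{j\in[n]}$ be independent weights, independent of $(S,\omega)$, equal to $0$ with probability $p$ and to $1/(1-p)$ otherwise. We write $\Pr_\theta$ and $\e_\theta$ when only $\theta$ is integrated out. The next lemma applies to any learning algorithm.

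\begin{lemma}\label{lem:sub}
Let $\bw$ be a function of $(S,\omega)$. For each $p\in\mathcal P$, let $\bw^\theta$ be a function of $\theta$, $\omega$ and the examples $\bz_j$ with $\theta_j\ne0$. Let $r,s>0$ be constants, and let $\mathcal E$ be an event determined by $(S,\omega)$ on which
\[
\|\bw-\bw^*\|\le r\qquad\text{and}\qquad{\Pr}_\theta\big(\|\bw^\theta-\bw\|^2>ps^2\big)\le\tfrac14\quad\text{for all }p\in\mathcal P.
\]
Then, outside an event of probability $\delta$, on $\mathcal E$ we have
\[
B(\bw)\lesssim B_S(\bw)+\frac{\alpha(r^2+s^2\log n)\Lambda}n.
\]
\end{lemma}
\begin{proof}
Put $v_0=32\alpha s^2/n$ and $v_1=\alpha r^2$. On $\mathcal E$ we have $b(\bw;\cdot)\le v_1/2$, so the claim is immediate if $n<32$ or $v_0\ge v_1$. Assume otherwise. Let $F(v)=\pbb\{\bz:b(\bw;\bz)>v\}$, and let $F_S(v)$ be the fraction of $j\in[n]$ with $b(\bw;\bz_j)>v$.

\emph{One level.} Fix $v\in[v_0,v_1]$, and let $p=p(v)$ be the largest element of $\mathcal P$ with $\alpha ps^2\le v$. It exists because $\min\mathcal P<32/n$, and it satisfies $1/p\le2\max\{1,\alpha s^2/v\}$. Define
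\[
J=\{j:\theta_j=0\},\qquad\pi=\pbb\{\bz:b(\bw^\theta;\bz)>3v\},\qquad Q=\#\{j\in J:b(\bw^\theta;\bz_j)>3v\}.
\]
Given $\theta$, $\omega$ and the examples outside $J$, the count $Q$ is binomial with parameters $|J|$ and $\pi$. Since $1-e^{-1}\ge\frac12$, this gives
\begin{equation}\label{eq:binom}
\e\exp(|J|\pi/2-Q)\le1.
\end{equation}
Now fix $(S,\omega)\in\mathcal E$ and consider the three conditions
\[
\|\bw^\theta-\bw\|^2\le ps^2,\qquad|J|\ge np/2,\qquad\#\{j\in J:b(\bw;\bz_j)>v\}\le4npF_S(v).
\]
Each fails with $\theta$-probability at most $\frac14$: the first by assumption, the second by Chebyshev's inequality and $np\ge16$, and the third by Markov's inequality. Under the first condition, Eq.~\eqref{eq:b3} shows for every $\bz$ that
\[
b(\bw;\bz)>7v\ \Longrightarrow\ b(\bw^\theta;\bz)>3v\ \Longrightarrow\ b(\bw;\bz)>v.
\]
So, with $\theta$-probability at least $\frac14$, both $|J|\pi\ge npF(7v)/2$ and $Q\le4npF_S(v)$ hold. Put $X(v)=F(7v)/4-4F_S(v)$. Integrating over $\theta$ first in Eq.~\eqref{eq:binom}, we obtain
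\[
\e\big[\mathbf 1_{\mathcal E}\exp\big(np(v)X(v)\big)\big]\le4.
\]

\emph{All levels.} The bound on $1/p(v)$ gives
\[
Z:=\int_{v_0}^{v_1}\frac{dv}{np(v)}\le\frac{2\alpha(r^2+s^2\log n)}n.
\]
Jensen's inequality for the probability measure $dv/(Znp(v))$ yields $\e[\mathbf 1_{\mathcal E}\exp(Z^{-1}\int_{v_0}^{v_1}X(v)\,dv)]\le4$. By Markov's inequality, outside an event of probability $\delta$ we have $\int_{v_0}^{v_1}X(v)\,dv\le Z\Lambda$ on $\mathcal E$. Also $\int_0^\infty F_S(v)\,dv=B_S(\bw)$, and $F(7v)=0$ for $v\ge v_1$ on $\mathcal E$. We conclude that
\[
B(\bw)=7\int_0^\infty F(7v)\,dv\le7v_0+112B_S(\bw)+28Z\Lambda.\qedhere
\]
\end{proof}

\subsection{Perturbed Recursions}
We need three standard martingale inequalities, each of which holds with probability at least $1-e^{-x}$ for any $x>0$ and any filtration. Let $U_k\in[0,u]$ and $X_k$ be $\fcal_{k+1}$-measurable with $\e_kX_k=0$, and let $u,\nu>0$ be constants. Then
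\begin{gather}
\sum_kU_k\le2\sum_k\e_kU_k+ux,\label{eq:ma}\\
\sum_k\e_kU_k\le2\sum_kU_k+2ux,\label{eq:mb}\\
\sum_kX_k\le\frac\nu2\sum_k(X_k^2+\e_kX_k^2)+\frac x\nu.\label{eq:mc}
\end{gather}
They follow from Markov's inequality for the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and by $e^{y-y^2/2}\le1+y+y^2/2$ on $\rbb$. For the last one, see \citep{bt}.

For a random vector $g$ write $|g|_k^2=\|g\|^2+\e_k\|g\|^2$. For an adapted array $a$ put
\[
N_k=\|a_{k,i_k}\|^2+\|\check a_{k,i_k}\|^2+q_k+\check q_k.
\]
We have $\|V_k[a]\|^2\le3N_k$ and, as in Lemma~\ref{lem:energy}, $\e_k\|V_k[a]\|^2\le2(q_k+\check q_k)$. Hence $|V_k[a]|_k^2\le5N_k$.

\begin{lemma}\label{lem:memhp}
If $a$ is adapted and $\|a_{k,j}\|\le u$ for a constant $u$, then with probability at least $1-2e^{-\lambda}$,
\[
\sum_{k<T}N_k\le9\sum_{k<T}q_k+9m\lambda u^2.
\]
\end{lemma}
\begin{proof}
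We have $\sum_k\check q_k=mq_0+m\sum_{l=1}^{t-1}q_{k_l}$. Given everything drawn before $k_l$, the variable $q_{k_l}\in[0,u^2]$ has mean $\frac1m\sum_{k\in I_l}q_k$. So Eq.~\eqref{eq:ma}, applied across epochs, gives $\sum_k\check q_k\le2\sum_kq_k+2m\lambda u^2$. Applied to $\|a_{k,i_k}\|^2+\|\check a_{k,i_k}\|^2$, it gives $\sum_kN_k\le3\sum_k(q_k+\check q_k)+2\lambda u^2$. Combining the two bounds proves the lemma.
\end{proof}

The next lemma will control both the distance to $\bw^*$ and the effect of deleting examples. Its proof keeps the iterates in a ball, as is common in high-probability analyses on unbounded domains (see, e.g., \citep{gdg}).

\begin{lemma}\label{lem:pert}
Assume the first condition in Eq.~\eqref{eq:hpcond}. Let $\by_{k+1}=\by_k-\eta(V_k[a]+r_k)$, where $(\by_k)$ and $a$ are adapted, $r_k$ is $\fcal_{k+1}$-measurable, and $\|a_{k,j}\|^2\le2\alpha\langle\by_k,a_{k,j}\rangle$ for all $k,j$. Let $\varrho>0$ be a constant with $\|\by_0\|\le\varrho$, and put
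\[
\Psi=\Big(\eta\sum_{k<T}\|\e_kr_k\|\Big)^2+\lambda\eta^2\sum_{k<T}|r_k|_k^2.
\]
Outside an event of probability $3e^{-\lambda}$, the inequality $\Psi\le\varrho^2$ implies
\begin{equation}\label{eq:pert}
\max_{k\le T}\|\by_k\|\le10\varrho,\qquad\eta\sum_{k<T}\langle\by_k,\bar a_k\rangle\le94\varrho^2,\qquad\eta^2\sum_{k<T}N_k\le\frac{\varrho^2}{\lambda^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ be the first $k\le T$ with $\|\by_k\|>10\varrho$, and $K=T$ if there is none. Put $\mathcal D=\eta\sum_{k<K}\langle\by_k,\bar a_k\rangle\ge0$ and $\mathcal N=\eta^2\sum_{k<K}N_k$.

The array $a_{k,j}\mathbf 1_{k<K}$ is adapted and bounded by $20\alpha\varrho$, and for $k<K$ it has the same $N_k$ as $a$. Also $q_k\le2\alpha\langle\by_k,\bar a_k\rangle$. By Lemma~\ref{lem:memhp}, outside an event of probability $2e^{-\lambda}$ we have $\mathcal N\le18\alpha\eta\mathcal D+3600m\lambda\alpha^2\eta^2\varrho^2$. With the step size condition this gives
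\begin{equation}\label{eq:N}
160\lambda^2\mathcal N\le\mathcal D+\varrho^2.
\end{equation}

Let $g_k=V_k[a]+r_k$, $\mathcal Q=\lambda\eta^2\sum_{k<K}|g_k|_k^2$ and $X_k=-2\eta\langle\by_k,g_k-\e_kg_k\rangle\mathbf 1_{k<K}$. Since $|g_k-\e_kg_k|_k^2\le3|g_k|_k^2$, we have $X_k^2+\e_kX_k^2\le1200\eta^2\varrho^2|g_k|_k^2\mathbf 1_{k<K}$. By Eq.~\eqref{eq:mc} with $\nu=\lambda/(40\varrho^2)$, outside an event of probability $e^{-\lambda}$,
\[
\sum_kX_k\le15\mathcal Q+40\varrho^2.
\]

Suppose that neither exceptional event occurs and that $\Psi\le\varrho^2$. From $|g_k|_k^2\le10N_k+2|r_k|_k^2$ we get $\mathcal Q\le10\lambda\mathcal N+2\varrho^2$. Expanding the squares and then using Eq.~\eqref{eq:N},
\begin{align*}
\|\by_K\|^2+2\mathcal D&=\|\by_0\|^2-2\eta\sum_{k<K}\langle\by_k,\e_kr_k\rangle+\sum_kX_k+\eta^2\sum_{k<K}\|g_k\|^2\\
&\le\varrho^2+20\varrho^2+40\varrho^2+16\mathcal Q\le93\varrho^2+160\lambda\mathcal N\le94\varrho^2+\mathcal D.
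\end{align*}
Thus $\|\by_K\|<10\varrho$, so the sequence never leaves the ball and $K=T$. Moreover $\mathcal D\le94\varrho^2$, and Eq.~\eqref{eq:N} gives the last claim.
\end{proof}

\subsection{Proof of the High-Probability Bound}
\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Put $R_\delta^2=D^2+2\eta^2T^2\zeta^2$ and $\hat\sigma^2=\frac1n\sum_j\|\nabla\ell(\bw^*;\bz_j)\|^2$. Eq.~\eqref{eq:hpcond} implies $T\ge1/(\alpha\eta)\ge16\lambda$.

\emph{Step 1: the gradients at $\bw^*$.} We use Bernstein's inequality in Hilbert space \citep[Lemma 2]{sz}. It states that the mean of $n$ i.i.d.\ centered vectors with norm at most $G$ and second moment $\sigma^2$ has norm at most $2Gx/n+\sigma\sqrt{2x/n}$, with probability at least $1-2e^{-x}$. We take $x=\Lambda$ here and in Eq.~\eqref{eq:ma}, which gives $\hat\sigma^2\le2\sigma^2+G^2\Lambda/n$. Outside an event of probability $3\delta/4$, we obtain
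\begin{equation}\label{eq:data}
\|\xi_S\|\le\zeta,\qquad\hat\sigma^2/n\le\zeta^2/\Lambda.
\end{equation}

\emph{Step 2: the run on $S$.} Apply Lemma~\ref{lem:pert} with $\by_k=\bx_k-\bw^*$, $a_{k,j}=\nabla b(\bx_k;\bz_j)$, $r_k=\xi_S$ and $\varrho=R_\delta$. Its hypothesis on $a$ follows from Eq.~\eqref{eq:b2}. Under Eq.~\eqref{eq:data}, $\Psi\le(1+2\lambda/T)\eta^2T^2\zeta^2\le R_\delta^2$. So Eqs.~\eqref{eq:pert} and \eqref{eq:data} hold on an event $\mathcal E_0$, determined by $(S,\omega)$, of probability at least $1-3\delta/2$. From now on $a$, $q_k$ and $N_k$ refer to this array. On $\mathcal E_0$, convexity and Eq.~\eqref{eq:b2} give
\begin{equation}\label{eq:run}
\|\bar\bx-\bw^*\|\le10R_\delta,\quad B_S(\bar\bx)\le\frac{94R_\delta^2}{\eta T},\quad\eta\sum_{k<T}q_k\le188\alpha R_\delta^2,\quad\eta^2\sum_{k<T}N_k\le\frac{R_\delta^2}{\lambda^2}.
\end{equation}

\emph{Step 3: the reweighted run.} Fix $p\in\mathcal P$ and include $\theta$ in $\fcal_0$. Let $\bx_k^\theta$ and $\bar\bx^\theta$ be produced by the algorithm on the losses $\theta_j\ell(\cdot;\bz_j)$, with the same draws $\omega$. They do not depend on the examples with $\theta_j=0$. The difference $\by_k^\theta=\bx_k^\theta-\bx_k$ starts at zero. By linearity of $V_k$, it satisfies $\by^\theta_{k+1}=\by_k^\theta-\eta(V_k[a^\theta]+r_k)$, where
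\begin{align*}
a^\theta_{k,j}&=\theta_j\big(\nabla\ell(\bx_k^\theta;\bz_j)-\nabla\ell(\bx_k;\bz_j)\big),\\
r_k&=(\theta_{i_k}-1)(a_{k,i_k}-\check a_{k,i_k})+\frac1n\sum_j(\theta_j-1)\big(\check a_{k,j}+\nabla\ell(\bw^*;\bz_j)\big).
\end{align*}
Since $0\le\theta_j\le2$, Eq.~\eqref{eq:coer} shows that $a^\theta$ satisfies the hypothesis of Lemma~\ref{lem:pert}.

The vectors that multiply the factors $\theta_j-1$ in $r_k$ belong to the original run, so they do not depend on $\theta$. These factors are independent and centered, with variance $p/(1-p)\le2p$. As $\e_kr_k=\frac1n\sum_j(\theta_j-1)(a_{k,j}+\nabla\ell(\bw^*;\bz_j))$, we get
\[
\e_\theta\|\e_kr_k\|^2\le\frac{4p}n(q_k+\hat\sigma^2),\qquad\e_\theta\|r_k\|^2\le8p\Big(N_k+\frac{\hat\sigma^2}n\Big).
\]
The second bound holds for each value of $i_k$. Averaging it over $i_k$ and using $\e_kN_k=2(q_k+\check q_k)\le2N_k$ gives $\e_\theta|r_k|_k^2\le24pN_k+16p\hat\sigma^2/n$. Let $\Psi^\theta$ be the quantity $\Psi$ for this recursion. On $\mathcal E_0$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:run} yield
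\[
\e_\theta\Psi^\theta\le p\Big(\frac{4\eta^2T^2\hat\sigma^2}n+\frac{752\alpha\eta TR_\delta^2}n+\frac{24R_\delta^2}\lambda+\frac{16\lambda\eta^2T\hat\sigma^2}n\Big)\le\frac{800pR_\delta^2}\Lambda.
\]
The last step uses $T\ge16\lambda$, $\alpha\eta T/n\le1/\lambda\le1/\Lambda$ and Eq.~\eqref{eq:data}. Put $\varrho^2=6400pR_\delta^2/\Lambda$. By Markov's inequality, $\Pr_\theta(\Psi^\theta>\varrho^2)\le\frac18$ on $\mathcal E_0$.

Let $\mathcal B_p$ be the exceptional event of Lemma~\ref{lem:pert} for this recursion and this $\varrho$. By Markov's inequality again, the pairs $(S,\omega)$ with $\Pr_\theta(\mathcal B_p)>\frac18$ have probability at most $24e^{-\lambda}$. Remove them from $\mathcal E_0$ for every $p\in\mathcal P$, and call the remaining event $\mathcal E$. The probability removed is at most $24e^{-\lambda}n/32\le\delta/4$. On $\mathcal E$, the first bound of Eq.~\eqref{eq:pert} gives
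\[
{\Pr}_\theta\big(\|\bar\bx^\theta-\bar\bx\|^2>ps^2\big)\le\tfrac14\quad\text{for all }p\in\mathcal P,\qquad\text{where }s=800R_\delta/\sqrt\Lambda.
\]

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:sub} to $\bar\bx$ with this $s$ and $r=10R_\delta$. With probability at least $1-3\delta$,
\[
B(\bar\bx)\lesssim\frac{R_\delta^2}{\eta T}+\frac{\alpha R_\delta^2(\Lambda+\log n)}n\le\frac{2R_\delta^2}{\eta T},
\]
because $\Lambda+\log n=\lambda$ and $\alpha\lambda/n\le1/(\eta T)$.
\end{proof}

\section{Extension to SAGA}\label{sec:saga}
SAGA keeps one reference point per example and refreshes it whenever that example is drawn. In our notation it is the iteration $\bx_{k+1}=\bx_k-\eta V_k[a]$ with $a_{k,j}=\nabla\ell(\bx_k;\bz_j)$ and
\[
\tau(k,j)=\max\big(\{0\}\cup\{l<k:i_l=j\}\big).
\]
Full-batch GD is the same iteration with $\tau(k,j)=k$. In both cases the output is $\bar\bx=\frac1T\sum_{k<T}\bx_k$.

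\begin{theorem}\label{thm:saga}
Theorems~\ref{thm:stab}, \ref{thm:opt}, \ref{thm:epr} and \ref{thm:hp} hold for SAGA with $m=n$ and $\rho=1$, and for GD with $m=\rho=1$. Here $T$ need not be a multiple of $m$.
\end{theorem}

In particular, both methods attain Eq.~\eqref{eq:rate} and the bound of Corollary~\ref{cor:hp} under the corresponding conditions on $\eta$ and $\eta T$.

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case expected risk of SVRG on smooth convex losses for $\eta\le1/(4\alpha)$ and $1\le\alpha\eta T\le n$, and showed that a constant step size is statistically optimal when the epochs start short. We also obtained high-probability bounds, including fast rates, from the stability of the algorithm under random deletion of examples.

Some questions remain open. Our lower bound does not cover $\alpha\eta T>n$. We do not know whether $\log(n/\delta)$ in the fast term of Corollary~\ref{cor:hp} can be replaced by $\log(1/\delta)$, or whether the factor $\lambda^2$ in the step size condition is needed. Our proofs use coercivity throughout, so nonconvex losses will require other tools.

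\appendix
\section{Proofs for Section~\ref{sec:saga}}\label{app:saga}
\begin{proof}[Proof of Theorem~\ref{thm:saga}]
Both methods treat the indices symmetrically, and $\tau(k,j)\le k$ is $\fcal_k$-measurable. Apart from these facts, the rule for the reference points entered the four theorems only through Eq.~\eqref{eq:memory} and Lemma~\ref{lem:memhp}. We check these two statements.

For SAGA and $l<k$, the last draw of $j$ before step $k$ occurs at step $l$ with probability $\frac1n(1-\frac1n)^{k-l-1}$, independently of $\fcal_l$. With probability $(1-\frac1n)^k$ there is no such draw. Hence
\[
\e\check q_k=\Big(1-\frac1n\Big)^k\e q_0+\frac1n\sum_{l<k}\Big(1-\frac1n\Big)^{k-l-1}\e q_l.
\]
Summing over $k<K$ gives Eq.~\eqref{eq:memory} with $m=n$ and $\rho=1$.

Next let $\|a_{k,j}\|\le u$, and put $U=\sum_k\|a_{k,i_k}\|^2$ and $\check U=\sum_k\|\check a_{k,i_k}\|^2$. A stored vector is overwritten as soon as its index is drawn, so $\check U\le nu^2+U$. By Eqs.~\eqref{eq:ma} and \eqref{eq:mb}, with probability at least $1-2e^{-\lambda}$ we have $U\le2\sum_kq_k+\lambda u^2$ and $\sum_k\check q_k\le2\check U+2\lambda u^2$. Therefore
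\[
\sum_kN_k\le4U+\sum_kq_k+(3n+2\lambda)u^2\le9\sum_kq_k+(3n+6\lambda)u^2\le9\sum_kq_k+9n\lambda u^2.
\]

For GD we have $\check a=a$. Then Eq.~\eqref{eq:memory} is immediate, and Eq.~\eqref{eq:ma} gives $\sum_kN_k=2U+2\sum_kq_k\le6\sum_kq_k+2\lambda u^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ay} Z.~Allen-Zhu and Y.~Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. In \emph{ICML}, 2016.
\bibitem{bt} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18, 2008.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.
\bibitem{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NeurIPS}, 2014.
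\bibitem{fv} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.
\bibitem{fgks} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with the empirical risk minimizer in a single pass. In \emph{COLT}, 2015.
\bibitem{gpp} L.~Galli, D.~A. Parletta, and A.~Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.
\bibitem{gdg} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. In \emph{NeurIPS}, 2020.
\bibitem{hk} S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In \emph{ALT}, 2021.
\bibitem{hrs} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
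\bibitem{hllm} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{NeurIPS}, 2015.
\bibitem{jzz} B.~Jin, Z.~Zhou, and J.~Zou. An analysis of stochastic variance reduced gradient for linear inverse problems. \emph{Inverse Problems}, 38, 2022.
\bibitem{jc} Q.~Jin and L.~Chen. Stochastic variance reduced gradient method for linear ill-posed inverse problems. arXiv:2403.12460, 2024.
\bibitem{jz} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem{kz} Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In \emph{NeurIPS}, 2021.
\bibitem{lwy} Y.~Lei, Z.~Wang, and X.~Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513, 2026.
\bibitem{ly} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
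\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nn} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{nhkk} K.~E. Nikolakakis, F.~Haddadpour, A.~Karbasi, and D.~S. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446, 2022.
\bibitem{sz} S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 26, 2007.
\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.
\bibitem{ws} B.~Woodworth and N.~Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. In \emph{NeurIPS}, 2021.
\bibitem{ztz} P.~Zhang, J.~Teng, and J.~Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.
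\bibitem{zhm} F.~Zhu, R.~W. Heath Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
\end{thebibliography}
\end{document}
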